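# Adaptive and inexact proximal gradient algorithms can be robustly trapped at nondegenerate saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask which stationary points are found by adaptive and inexact proximal gradient algorithms for minimizing the sum of a smooth nonconvex function and a convex function. We show that each of three adaptive devices can force linear convergence to a nondegenerate saddle point, for an open set of problems and an open set of starting points. The first is backtracking on a secant test, restarted at every iteration. The second is any smooth secant stepsize rule satisfying a nondegeneracy condition, including the rules of Malitsky and Mishchenko. The third is the relative error criterion of the NIPG algorithms of Hoai, Hao and Yao, with their Dykstra-like inner solver, any positive tolerance and sufficiently small stepsize growth. We then give a randomized modification of NIPG. Under an eventual descent condition on the stepsizes and a Łojasiewicz inequality with exponent 1/2, its bounded runs almost surely converge linearly to a local minimizer, from every starting point.

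**Keywords** inexact proximal gradient algorithms · adaptive stepsizes · relative error · saddle points · nonconvex optimization

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05 · 37N40

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x) \tag{P}$$

under the following assumption.

**Assumption 1** *The function $g$ is proper, closed and convex. The function $f$ is closed and is differentiable on an open set containing $\operatorname{dom}g$, and $\nabla f$ is $L_f$-Lipschitz on $\operatorname{dom}g$. The function $F$ is bounded below.*

The proximal gradient method iterates the map

$$T_t(x)=\operatorname{prox}_{tg}(x-t\nabla f(x)).$$

In practice the stepsize is chosen by backtracking [3] or from secant estimates of the curvature [11,13,14]. The proximal point is often computed by an inner loop with a relative stopping test [2]. Hoai, Hao and Yao [8] combined secant stepsizes and relative errors in their NIPG algorithms. For a class of nonconvex $f$ containing all quadratics, they proved that cluster points are stationary.

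A stationary point of a nonconvex problem may be a saddle. The usual reassurance is that random initialization avoids strict saddles. This holds for gradient descent with a small constant stepsize [12] and for damped exact proximal methods [5]. Mușat and Boumal proved it for gradient descent with a line search whose stepsizes eventually freeze [15], and for predetermined variable stepsizes [16]. Projected gradient descent can converge to a strict saddle from an open set [17], but that example is degenerate, and generic problems behave well for the methods of [5]. Perturbed and stochastic methods are treated in [4,9,18]. These results do not cover deterministic rules that keep reacting to the iterates.

We show that the reassurance fails for such rules, even on generic problems. An adaptive rule is a feedback law, and in a composite problem it can stabilize the unstable directions of a saddle. Our results are the following.

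- Backtracking on either secant test of [8], restarted from a fixed trial stepsize, has a robust trap in $\mathbb R^2$ (Theorem 4.1).
- Every *responsive* secant rule (Definition 3.1) has a robust trap in $\mathbb R^4$ (Theorem 4.2). This covers the rules of [11,13,14]. These first two traps occur with exact proximal steps and survive all sufficiently small relative errors, random or not.
- The NIPG stepsizes stop reacting after finitely many iterations, but the relative error test does not. For every positive tolerance and sufficiently small stepsize growth, NIPG with the inner solver of [8] is trapped on an open set of quadratic problems in $\mathbb R^3$ (Theorem 4.3). The errors are those produced by the solver, and no adversary is involved.
- A Gaussian residual, inserted once per halving of a step-length threshold, repairs NIPG. Under Assumptions 2 and 3, bounded runs almost surely converge R-linearly to a local minimizer, for every starting point and inner solver (Theorem 5.1). This includes all quadratic programs over polytopes, without strict complementarity.

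The constructions borrow two ideas from control theory: pole placement [20] and stabilization by quantized feedback [6]. Perturbing when steps become short comes from [9], and shrinking an error radius by a step-length test comes from [10]. To our knowledge, the four theorems are new.

Section 2 collects preliminaries, and Section 3 describes the algorithms. Section 4 constructs the traps. Section 5 analyzes the randomized algorithm, and Section 6 concludes.

## 2 Preliminaries

We write $u\in\partial_\varepsilon g(x)$ if $g(y)\ge g(x)+\langle u,y-x\rangle-\varepsilon$ for all $y$. Put $\partial F=\nabla f+\partial g$, and call $x$ stationary if $0\in\partial F(x)$. We use the standard inequalities

$$\langle u-u',x-y\rangle\ge-\varepsilon\qquad(u\in\partial_\varepsilon g(x),\ u'\in\partial g(y)), \tag{1}$$

$$F(x)\ge F(y)+\langle w,x-y\rangle-\tfrac{L_f}2\|x-y\|^2\qquad(w\in\partial F(y)). \tag{2}$$

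The secant estimates are

$$R(x,y)=\frac{\langle\nabla f(y)-\nabla f(x),y-x\rangle}{\|y-x\|^2},\qquad L(x,y)=\frac{\|\nabla f(y)-\nabla f(x)\|}{\|y-x\|},$$

both taken to be zero if $x=y$. Set $Q_1=|R|$ and $Q_2=L$.

**Definition 2.1 (Saddle pair)** Symmetric matrices $(A,G)$ form a *saddle pair* if $G\succeq0$ and $A+G$ is invertible and indefinite. A problem is *$\delta$-close* to this pair at $\bar x$ if $\bar x$ is stationary, $f$ and $g$ are $C^2$ near $\bar x$, and

$$\|\nabla^2f(\bar x)-A\|\le\delta,\qquad \|\nabla^2g(\bar x)-G\|\le\delta.$$

For small $\delta$, such a point is a nondegenerate saddle of $F$. For the quadratic model $f(x)=\frac12\langle Ax,x\rangle$, $g(x)=\frac12\langle Gx,x\rangle$, the map $T_t$ is

$$M_t=(I+tG)^{-1}(I-tA)=I-t(I+tG)^{-1}(A+G). \tag{3}$$

**Remark 2.1** By Sylvester's law of inertia, $M_t$ has an eigenvalue larger than one. With any constant stepsize, only a proper subspace of starting points therefore converges to the saddle of the model. If $A$ and $G$ do not commute, however, this subspace can move with $t$.

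**Lemma 2.1** *Fix a saddle pair, a compact set of positive stepsizes $t$, and $\eta>0$. There is $\delta>0$ with the following property. Suppose that the problem is $\delta$-close to the pair at $\bar x$, that $x\ne\bar x$ is sufficiently near $\bar x$, and that*

$$\|x^+-T_t(x)\|\le\delta\|T_t(x)-x\|. \tag{4}$$

*Put $d=(M_t-I)(x-\bar x)$. Then $\|x^+-x-d\|\le\eta\|x-\bar x\|$. Moreover, $R(x,x^+)$ and $L(x,x^+)$ are within $\eta$ of $\langle Ad,d\rangle/\|d\|^2$ and $\|Ad\|/\|d\|$, respectively.*

*Proof* Nonexpansiveness gives $T_t(x)-\bar x=O(\|x-\bar x\|)$. Expanding

$$T_t(x)+t\nabla g(T_t(x))=x-t\nabla f(x)$$

at $\bar x$ proves the first claim. Since $M_t-I$ is invertible, $\|d\|$ is comparable to $\|x-\bar x\|$. The second claim then follows from $\nabla f(x^+)-\nabla f(x)=(\nabla^2f(\bar x)+o(1))(x^+-x)$. ∎

**Definition 2.2 (Robust trap)** Consider a method with nominal initial or trial stepsize $\bar t$. A saddle pair is a *robust trap* for it if there are $\delta>0$ and a nonempty open cone $\mathcal C$ with the following property. Let the problem be $\delta$-close to the pair at $\bar x$, let the initial or trial stepsize be within $\delta$ of $\bar t$, and let every proximal evaluation satisfy (4). Then every run started in $\bar x+\mathcal C$, sufficiently near $\bar x$, converges R-linearly to $\bar x$.

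Nondegenerate stationary points persist under $C^2$-small perturbations. A robust trap therefore cannot be removed by a small generic perturbation of the problem.

## 3 The adaptive and inexact algorithms

Throughout, $\ell\in\{1,2\}$ and $0<c_1<c_0\le\frac12$.

**Algorithm 3.1 (Backtracking)** Fix $\bar t>0$ and $\beta\in(0,1)$. Let $t_k$ be the first $t$ in $\bar t,\beta\bar t,\beta^2\bar t,\dots$ with $tQ_\ell(x^k,T_t(x^k))\le c_0$. Set $x^{k+1}=T_{t_k}(x^k)$.

For $\ell=2$ this is the first line search of [3].

**Algorithm 3.2 (Secant stepsizes)** Set $x^{k+1}=T_{t_k}(x^k)$. Compute $t_{k+1}$ from the previous stepsizes and from $R_k=R(x^k,x^{k+1})$ and $L_k=L(x^k,x^{k+1})$.

**Definition 3.1 (Responsive rule)** A rule is *responsive at $\bar t>0$* if there are $\lambda\notin\{0,1/\bar t\}$ and a function $\Psi(t,R,L)$, of class $C^1$ near $(\bar t,\lambda,|\lambda|)$, such that:

(i) $t_{k+1}=\Psi(t_k,R_k,L_k)$ as long as all triples $(t_i,R_i,L_i)$, $i\le k$, lie near that point;

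(ii) at that point, $\Psi=\bar t$, $\ \partial_L\Psi\ne0$ and $\frac{d}{d\lambda}\Psi(\bar t,\lambda,|\lambda|)\ne0$.

**Example 3.1** Put $\theta_k=t_k/t_{k-1}$ and $t_{-1}=t_0$. The following rules, designed for convex problems, are responsive at every $\bar t>0$.

| Source | $t_{k+1}$ | $\bar t\lambda$ |
|---|---|---|
| [13] | $\min\{\sqrt{1+\theta_k}\,t_k,\ 1/(2L_k)\}$ | $1/2$ |
| [14] | $\min\{\sqrt{2/3+\theta_k}\,t_k,\ t_k/\sqrt{[2t_k^2L_k^2-1]_+}\}$ | $-1$ |
| [11] | $\min\{\sqrt{1+\theta_k}\,t_k,\ t_k/(2\sqrt{[t_k^2L_k^2-t_kR_k]_+})\}$ | $(1-\sqrt2)/2$ |

In each case the first term is inactive near the steady state, and $\Psi$ is the second term. If another initialization makes the first term equal to $t_0$ at $k=0$, then $t_1$ is still near $\bar t$, and our argument applies from $k=1$.

Next we recall NIPG with the Dykstra-like solver [1], as in [8, Example 3.1]. In the notation of [8], our tolerance is $\sigma^2=\tau/(1+\theta_2)<1/4$.

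**Algorithm 3.3 (NIPG$\ell$ for $g=g_1+g_2$)** Fix $\sigma>0$, $t_{-1}=t_0>0$ and a summable sequence $\gamma_k\ge0$.

**Step 1.** Put $Z=x^k-t_k\nabla f(x^k)$ and $q_0=0$. For $r=0,1,\dots$ compute

$$y_r=\operatorname{prox}_{t_kg_1}(Z-q_r),\qquad z_r=\operatorname{prox}_{t_kg_2}(y_r+q_r),\qquad q_{r+1}=y_r+q_r-z_r,$$

$$\varepsilon_{k,r}=g_1(z_r)-g_1(y_r)-t_k^{-1}\langle Z-q_r-y_r,z_r-y_r\rangle.$$

Set $x^{k+1}=z_r$ for the first $r$ satisfying

$$t_k\varepsilon_{k,r}\le\sigma^2\|z_r-x^k\|^2. \tag{5}$$

**Step 2.** With $Q=Q_\ell(x^k,x^{k+1})$, set

$$t_{k+1}=\begin{cases}c_1/Q,&t_kQ>c_0,\\(1+\gamma'_k)t_k,&\text{otherwise.}\end{cases} \tag{6}$$

Here $\gamma'_k=\gamma_k$ if $t_k\ge t_{k-1}$, and $\gamma'_k=\min\{\gamma_k,\sqrt{1+t_k/t_{k-1}}-1\}$ otherwise.

Our modification runs in stages $j=0,1,\dots$, where stage $j$ begins at iteration $k_j$.

**Algorithm 3.4 (Randomized NIPG)** Fix $x^0\in\operatorname{dom}g$, $t_0,s_0>0$ and $\sigma\in[0,\frac12]$. Put $s_j=2^{-j}s_0$ and $k_0=0$. Iteration $k$ of stage $j$ is as follows.

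**Step 1.** If $k=k_j$, draw a standard Gaussian vector $\zeta^j$, independent of everything so far, and set $v^k=s_j\zeta^j$. Otherwise set $v^k=0$.

**Step 2.** By any measurable procedure, find $x^{k+1}$ and $\varepsilon_k\ge0$ with

$$v^k\in t_k\nabla f(x^k)+t_k\partial_{\varepsilon_k}g(x^{k+1})+x^{k+1}-x^k,\qquad t_k\varepsilon_k\le\sigma^2s_j^2. \tag{7}$$

**Step 3.** Choose $t_{k+1}$, for instance by (6). If $\|x^{k+1}-x^k\|\le s_j$, end the stage and set $k_{j+1}=k+1$.

**Remark 3.1** The inclusion in (7) is that of [8], with a prescribed residual $v^k$. Apart from the first and last iterations of each stage, every iteration is an admissible NIPG step.

## 4 The convergence of Algorithms 3.1–3.3 to saddle points

All constructions in this section are local. Adding the indicator of a large ball to $g$, or to $g_2$, leaves the runs unchanged and makes the quadratic examples satisfy Assumption 1 and the hypotheses of [8]. Multiplying the functions by $\bar t$, we assume $\bar t=1$ in the proofs.

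**Theorem 4.1** *For all $\ell\in\{1,2\}$, $\bar t>0$, $\beta\in(0,1)$ and $c_0\in(0,\frac12]$, Algorithm 3.1 has a robust trap in $\mathbb R^2$.*

*Proof* Put $c=c_0$, $a=c/2$ and

$$G=\begin{pmatrix}0&0\\0&a\end{pmatrix},\qquad A=\begin{pmatrix}c+\varkappa\alpha^2&\alpha\\\alpha&-a-\mu\end{pmatrix}.$$

We choose $\mu>0$, then $\varkappa\in\mathbb R$, and finally a small $\alpha>0$. Then $\det(A+G)<0$. Write $x=s(1,\alpha\omega)$. By (3),

$$(M_t-I)x=-ts\Big(c+O(\alpha^2),\ \alpha\frac{1-\mu\omega}{1+ta}\Big). \tag{8}$$

A step therefore multiplies $s$ by $1-tc+O(\alpha^2)$ and sends $\omega$ to $\phi_t(\omega)+O(\alpha^2)$, where

$$\phi_t(\omega)=\frac1{1-tc}\Big(\omega-\frac{t(1-\mu\omega)}{1+ta}\Big).$$

For $t\in\{1,\beta\}$ this affine map has slope $a_t>1$ and fixed point $\omega_t=1/(c(1+ta)+\mu)$. Note that $0<\omega_1<\omega_\beta<1/c$.

*Part 1: An invariant interval.* As $\mu\to0$, we have $1/a_1+1/a_\beta\to2-c-\beta c>1$. Hence, for small $\mu$, some $\omega^\circ\in(\omega_1,\omega_\beta)$ satisfies

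$$\phi_1(\omega^\circ)<\omega_\beta,\qquad \phi_\beta(\omega^\circ)>\omega_1.$$

Choose a compact interval $J\subset(\omega_1,\omega_\beta)$ containing both images in its interior. On $J$ we have $\phi_\beta(\omega)<\omega<\phi_1(\omega)$. Thus, for some $\eta>0$,

$$\phi_1(J\cap\{\omega\le\omega^\circ+\eta\})\ \cup\ \phi_\beta(J\cap\{\omega\ge\omega^\circ-\eta\})\subset\operatorname{int}J. \tag{9}$$

*Part 2: The line search selects these branches.* By (8), the trial step with $t=1$ is parallel to $(1,\alpha y+O(\alpha^3))$, where $y=y(\omega)=(1-\mu\omega)/(c(1+a))$. Put $a'=a+\mu$. Expansion gives

$$Q_\ell=c+\alpha^2(\varkappa+p_\ell(y))+O(\alpha^4),$$

$$p_1(y)=2y-(a'+c)y^2,\qquad p_2(y)=y+\frac{(1-a'y)^2-c^2y^2}{2c}.$$

For $\mu<c/2$, both derivatives are positive multiples of $1-(a'+c)y$. As $\mu\to0$, this tends to $1-(a+c)/(c+ac)<0$, uniformly for $\omega\in[0,1/c]$. Since $y$ decreases in $\omega$, the function $p_\ell(y(\omega))$ is strictly increasing on $J$ for small $\mu$.

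Set $\varkappa=-p_\ell(y(\omega^\circ))$. For small $\alpha$, the trial $t=1$ is accepted when $\omega\le\omega^\circ-\eta$ and rejected when $\omega\ge\omega^\circ+\eta$. The trial $t=\beta$ is always accepted, because $\beta\|A\|\to\beta c<c$.

By (9), $\omega$ stays in $J$ while $s$ decreases geometrically. All the inequalities used are strict on compact sets, so they persist by Lemma 2.1. ∎

**Remark 4.1** Up to a rotation, $G$ is the Hessian of $\lambda_{\rm row}\|x\|_1+\lambda_{\rm col}\|x\|_2$ at any point with nonzero entries and Euclidean norm $\lambda_{\rm col}/a$. This trap therefore occurs within the test problem (IQPP) of [8], already for $2\times1$ matrices.

The preceding proof uses a discontinuity of the rule. Smooth rules can be trapped as well.

**Theorem 4.2** *For every rule that is responsive at $\bar t$, Algorithm 3.2 has a robust trap in $\mathbb R^4$.*

*Proof* Let $\Psi_t$ and $\Psi_L$ be the partial derivatives at $(1,\lambda,|\lambda|)$.

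*Part 1: The matrices.* Choose $r>1$ so large that $m=(1-\lambda)/r^2$ satisfies $0<|m|<1$ and $m\Psi_t<1$. Choose $m_1>m_2>1$ with

$$(1-m\Psi_t)(m_1-1)(m_2-1)=1.$$

The polynomial $z^3-(z-m\Psi_t)(z-m_1)(z-m_2)$ has degree at most two and vanishes at $1$. Hence there are nonzero $\varkappa_1,\varkappa_2$ with

$$z-m\Psi_t+(z-1)\sum_{i=1}^2\frac{\varkappa_i}{z-m_i}=\frac{z^3}{(z-m_1)(z-m_2)}. \tag{10}$$

Put $N=\operatorname{diag}(m_1,m_2,0)$, $\varkappa=(\varkappa_1,\varkappa_2,0)$ and $b=(1,1,1)$. Let $p\ne0$ be the vector orthogonal to $b$ with $m^2\Psi_LNp=|\lambda|\varkappa$. Let $\Pi$ be the orthogonal projector onto its span. For small $\alpha>0$ set

$$q=\alpha(b+p),\qquad B_0=2(I+\alpha^{-2}\Pi),\qquad B=\begin{pmatrix}r&q^\top\\0&B_0\end{pmatrix}.$$

Then

$$B_0^{-1}q=\tfrac\alpha2\big(b+O(\alpha^2)\big),\qquad B_0q=\tfrac2\alpha\big(p+O(\alpha^2)\big). \tag{11}$$

By Definition 3.1(ii) and the implicit function theorem, there is $\lambda'$, tending to $\lambda$ as $\alpha\to0$, such that

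$$\Psi(1,\lambda',L')=1,\qquad\text{where } L'=\big(\lambda'^2+(1-\lambda')^2\|q\|^2/r^2\big)^{1/2}.$$

Put $m'=(1-\lambda')/r^2$ and

$$G=B^\top B-I,\qquad A=I-B^\top\operatorname{diag}(m',N)B.$$

The least singular value of $B$ is at least $\min\{r,2\}-\|q\|>1$, so $G\succ0$. The matrix $A+G$ is congruent to $\operatorname{diag}(1-m',I-N)$. It has two positive and two negative eigenvalues.

Let $e$ be the first coordinate vector. We have

$$M_1=B^{-1}\operatorname{diag}(m',N)B,\qquad M_1e=m'e,\qquad Ae=(\lambda',-m'rq).$$

The secant estimates along $e$ are therefore $\lambda'$ and $L'$.

*Part 2: Linearization.* Write $x=sB^{-1}(r,u)$ and $t=1+\theta$. On the quadratic model, one iteration defines a $C^1$ map $(u,\theta)\mapsto(u^+,\theta^+)$ that does not depend on $s$. By Part 1 it fixes the origin, where $s^+=m's$.

Differentiating $(I+tG)M_t=I-tA$ at $t=1$ gives $(\partial_tM_t)e=(m'-1)(B^\top B)^{-1}e$. Also $B^{-\top}e=r^{-1}(1,-B_0^{-1}q)$. Thus, to first order,

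$$m'u^+=Nu+\theta\,\frac{1-m'}rB_0^{-1}q. \tag{12}$$

To first order, the step is parallel to $e+v$, where $v=B^{-1}(0,\hat u)$ and $\hat u=(m'u^+-u)/(m'-1)$. Direct computation gives

$$\langle Ae,v\rangle=\langle e,v\rangle=-r^{-1}\langle B_0^{-1}q,\hat u\rangle,\qquad \langle Ae,Av\rangle=\langle e,v\rangle+m'r\langle B_0q,N\hat u\rangle.$$

The differentials of the secant estimates are consequently

$$dR=O(\alpha)\|\hat u\|,\qquad dL=\frac{m'r}{L'}\langle B_0q,N\hat u\rangle+O(\alpha)\|\hat u\|. \tag{13}$$

Substitute $u=\alpha(1-m')w/(2r)$, so that $\hat u=-\alpha(m'w^+-w)/(2r)$. By (11)–(13), the Jacobian in the variables $(w,\theta)$ tends, as $\alpha\to0$, to $\mathcal J/m$, where

$$\mathcal J=\begin{pmatrix}N&b\\-\varkappa^\top(N-I)&m\Psi_t-\varkappa^\top b\end{pmatrix}.$$

By the Schur complement formula, $\det(zI-\mathcal J)$ equals $\det(zI-N)$ times the left side of (10). This product is $z^4$.

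*Part 3: The trap.* Fix $\alpha$ so small that the Jacobian has spectral radius below one. In a suitable norm, every sufficiently small closed ball about $(u,\theta)=0$ is mapped into its interior. On such a ball, $|s^+/s|$ lies in a compact subset of $(0,1)$. Both properties persist by Lemma 2.1 and the continuity of $\Psi$. ∎

Rule (6) is not responsive. To trap NIPG, we use the single bit of information supplied by test (5).

**Lemma 4.1** *Let $0<h\le1/10$ and $\Omega=\{(a,u):|a-u|\le2,\ |2a-u|\le5\}$. Let $(a,u)\in\Omega$ and $\chi\in\{-1,1\}$, with $\chi=\operatorname{sign}(a-u)$ whenever $|a-u|>1/20$. Then*

$$a^+=a+\chi,\qquad u^+=(1+h)u+2\chi$$

*satisfy $|a^+-u^+|\le1.95$ and $|2a^+-u^+|\le5-h$.*

*Proof* We have $|u|\le9$ and $|a-u-\chi|\le1.05$. The claims follow from

$$a^+-u^+=(a-u-\chi)-hu,\qquad 2a^+-u^+=(1-h)(2a-u)+2h(a-u).\qquad∎$$

**Theorem 4.3** *Fix $\ell$, $c_0$, $c_1$, $\bar t>0$ and any $\sigma>0$. There are $\delta>0$ and a nonempty open set of triples $(f,g_1,g_2)$ of quadratic functions on $\mathbb R^3$, with $g_1,g_2$ strongly convex, having the following property. If*

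$$|t_0-\bar t|\le\delta,\qquad \sum_k\gamma_k\le\delta,\qquad \sup_k\,(k+1)\gamma_k\le\delta,$$

*then Algorithm 3.3 converges R-linearly to a nondegenerate saddle of $F$ from a nonempty open set of starting points. Moreover, $t_kL_f<c_0$ for all $k$.*

*Proof* *Part 1: The data.* Let $e_1,e_2,e_3$ be the coordinate vectors. For small $\nu>0$, $\kappa\in(0,1/21]$ and $\iota>0$ put

$$V=\begin{pmatrix}1&\nu\\0&1\end{pmatrix},\qquad P=\frac{VV^\top}{(1+2\nu)^2},\qquad e'=\nu e_1+e_2,\qquad b=\iota(\nu e_1+2e')+e_3.$$

Since $0\prec P\prec I$, the equation

$$(I+G_2)^{-1}=\operatorname{diag}(P,0)+\kappa bb^\top$$

defines $G_2\succ0$ once $\iota$ is small enough. For large $\Lambda$, put $G_1=\Lambda e_3e_3^\top$ and

$$\rho=\frac{\Lambda(1-\kappa)}{1+\Lambda},\qquad K=\frac{(1-\rho)(1-\kappa)}{\sigma\kappa\rho}\sqrt{\frac\Lambda2},\qquad \bar\phi=1-\frac\kappa2,\qquad m=\rho-\frac{\kappa\bar\phi\iota\nu}K,$$

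$$A=\operatorname{diag}\Big(I-(1+2\nu)^2V^{-\top}\operatorname{diag}(m,1+\kappa)V^{-1},\ 0\Big),\qquad \xi=\frac{e_3-\kappa b}{\kappa\rho}.$$

The nominal problem is

$$f(x)=\tfrac12\langle Ax,x\rangle,\qquad g_1(x)=\tfrac12\langle G_1x,x\rangle+\langle\xi,x\rangle,\qquad g_2(x)=\tfrac12\langle G_2x,x\rangle-\langle\xi,x\rangle.$$

Fix $\nu$ and $\kappa$ so small that $\|A\|<c_0/2$ for all large $\Lambda$, and then fix $\iota$. Below, $O(\cdot)$ refers to $\Lambda\to\infty$. Note that $K^2$ is comparable to $\Lambda$.

The Sherman–Morrison formula gives

$$(I+G_1+G_2)^{-1}=\operatorname{diag}(P,0)+\frac\kappa{1+\Lambda\kappa}bb^\top.$$

Hence $M=M_1$ satisfies, up to errors $O(K^{-2})$,

$$Me_1=me_1,\qquad Me'=(1+\kappa)e',\qquad Me_3=0. \tag{14}$$

Its eigenvalues tend to $1-\kappa$, $1+\kappa$ and $0$. By (3), the origin is a nondegenerate saddle for large $\Lambda$.

*Part 2: The inner loop.* For quadratic data and a stepsize $t$, put

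$$P_i=(I+tG_i)^{-1},\qquad J=(I-P_2)(I-P_1),\qquad z^*=T_t(x),\qquad \xi_r=q_r-t\nabla g_2(z^*).$$

Subtracting the fixed point $y_r=z_r=z^*$ from the inner recursion gives

$$\xi_r=J^r\xi_0,\qquad z_r-z^*=P_2(I-P_1)\xi_r,\qquad z_r-y_r=(I-J)\xi_r.$$

Also $\varepsilon_{k,r}=\frac12\langle G_1(z_r-y_r),z_r-y_r\rangle$.

For the nominal data with $t=1$ and $x=0$, the matrix $J$ has rank one, $\xi_0=\xi$ and $J\xi=\rho\xi$. These formulas then give $z_r-z^*=\rho^rb$ and $\varepsilon_{k,r}=\sigma^2K^2\rho^{2r}$.

Now fix $\Lambda$. Let $o(1)$ denote a quantity that tends to zero as the data, $t$ and $x$ approach these nominal values. The perturbed problem has a nondegenerate saddle $\bar x$. The perturbed $J$ has a simple eigenvalue $\rho(t)=\rho+o(1)$, which is Lipschitz in $t$ uniformly in the data. The complementary spectral part of $J$ has norm $o(1)$. Hence $\rho(t)^{-r}\xi_r=\xi+o(1)$ uniformly in $r\ge0$. Therefore, uniformly in $r$,

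$$z_r-\bar x=(M+o(1))(x-\bar x)+\rho(t)^r(b+o(1)),\qquad \sqrt{t\varepsilon_{k,r}}=\sigma\rho(t)^r(K+o(1)). \tag{15}$$

*Part 3: Coordinates.* Put $h=2\kappa/(1-\kappa)\le1/10$. For $(a,u,w)\in\Omega\times[-2,2]$ define

$$Y(a,u,w)=\Big(\frac{K+\iota\nu(1+\kappa)}\kappa+\frac{h\iota\nu}4a\Big)e_1+\Big(-\frac{\bar\phi\iota}\kappa+\frac{h\iota}4u\Big)e'+we_3.$$

We have $1-m=\kappa+\kappa\bar\phi\iota\nu/K+O(K^{-2})$. By (14), the first Cartesian coordinate of $(I-M)Y-b$ is

$$K+\iota\nu(2\bar\phi+1+\kappa-3)+\tfrac14\kappa h\iota\nu(a-u)+O(K^{-1}).$$

The second term vanishes, and the other two coordinates are $O(1)$. Thus

$$\|(M-I)Y+b\|=K+\tfrac14\kappa h\iota\nu(a-u)+O(K^{-1}). \tag{16}$$

For $j\in\{0,1\}$ put $\chi=1-2j$, so that $\rho^j=\bar\phi+\chi\kappa/2+O(K^{-2})$. Comparing coefficients of $e_1,e',e_3$ and using (14) gives

$$\rho^{-1}(MY+\rho^jb)=Y\big(a+\chi,\ (1+h)u+2\chi,\ \rho^{j-1}\big)+O(K^{-1}). \tag{17}$$

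*Part 4: Invariance.* We choose, in this order, $\Lambda$ large, the neighborhood of the data small, an integer $r_0$ large, and $\delta$ small.

By induction $t_kL_f<c_0$, so (6) gives $t_{k+1}=(1+\gamma_k)t_k$, and all $t_k$ stay near $1$. Put $\rho_k=\rho(t_k)$ and $\alpha_k=\rho_k^{r_0+k}$. The ratio

$$\alpha_{k+1}/\alpha_k=\rho_{k+1}(\rho_{k+1}/\rho_k)^{r_0+k}$$

is uniformly as near $\rho$ as we wish, because $(r_0+k)\gamma_k\le r_0\delta$.

Suppose that $x^k=\bar x+\alpha_kY(a,u,w)$ with $(a,u,w)\in\Omega\times[-2,2]$. This point is near $\bar x$ because $r_0$ is large. By (15), test (5) at the inner index $r=r_0+k+j$ reads

$$K+o(1)\le\big\|\rho_k^{-j}\big((M-I)Y+o(1)\big)+b+o(1)\big\|.$$

For $j\le-1$ the right side is at most $\rho K+O(1)$, so the test fails. For $j=1$ it is $K/\rho+O(1)$, so the test passes. The inner loop therefore stops at $j=0$ or $j=1$.

By (16), it stops at $j=0$ if $a-u>1/20$, and at $j=1$ if $a-u<-1/20$. Thus $\chi=1-2j$ satisfies the hypothesis of Lemma 4.1. By (15), the vector $(x^{k+1}-\bar x)/\alpha_{k+1}$ differs from (17) by an arbitrarily small amount. The strict margins in Lemma 4.1 absorb these errors, so its coordinates again lie in $\Omega\times[-2,2]$.

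Hence every start in the interior of $\bar x+\alpha_0Y(\Omega\times[-2,2])$ converges R-linearly to $\bar x$. The nearby data with $G_1\succ0$ form the required open set. ∎

## 5 The convergence of Algorithm 3.4 to local minimizers

Write $d^k=x^{k+1}-x^k$. We use two further assumptions.

**Assumption 2** *Each $t_k$ is determined before iteration $k$ and lies in a fixed interval $[t_{\min},t_{\max}]\subset(0,\infty)$. Almost surely, for all sufficiently large $k$,*

$$f(x^{k+1})\le f(x^k)+\langle\nabla f(x^k),d^k\rangle+\frac{\|d^k\|^2}{2t_k}. \tag{18}$$

**Assumption 3** *Every stationary point $\bar x$ has a neighborhood $U$ and a constant $\mu>0$ such that $|F(y)-F(\bar x)|\le\mu\|w\|^2$ for all $y\in U$ and $w\in\partial F(y)$.*

**Remark 5.1** Rule (6) keeps $t_k$ between $\min\{t_0,c_1/L_f\}$ and $t_0\prod_k(1+\gamma_k)$. Each reduction multiplies $t_k$ by less than $c_1/c_0$, so there are only finitely many reductions. Inequality (18) follows if $f$ is Quacavex in the sense of [8], in particular if it is quadratic; see [8, (44)–(45)]. For general $f$, it follows if (6) uses the function-value estimate

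$$Q=\frac{f(x^{k+1})-f(x^k)-\langle\nabla f(x^k),d^k\rangle}{\|d^k\|^2},$$

of the kind used in [21], with $Q=0$ when $d^k=0$.

**Lemma 5.1** *Consider an iteration of stage $j$. Write $s=s_j$, $t=t_k$ and $z=x^k-t\nabla f(x^k)+v^k$.*

*(i) If (18) holds, then*

$$t\big(F(x^k)-F(x^{k+1})\big)\ge\tfrac38\|d^k\|^2-2\|v^k\|^2-\tfrac14s^2.$$

*(ii) Let $w\in\partial F(y)$ and $z'=y+t(w-\nabla f(y))$. If $\|z-z'\|\le s$, then*

$$\|x^{k+1}-y\|\le2s,\qquad F(x^{k+1})\le F(y)+2s\|w\|+C_1s^2,$$

*where $C_1=1/t_{\min}+2L_f$.*

*Proof* By (7), $u=(z-x^{k+1})/t$ belongs to $\partial_{\varepsilon_k}g(x^{k+1})$, and $t\varepsilon_k\le s^2/4$.

(i) The subgradient inequality at $x^k$ and (18) give the lower bound $\frac12\|d^k\|^2-\langle v^k,d^k\rangle-s^2/4$. Now use $\langle v^k,d^k\rangle\le\frac18\|d^k\|^2+2\|v^k\|^2$.

(ii) Put $h=x^{k+1}-y$, so that $u=w-\nabla f(y)+(z-z'-h)/t$. By (1), $\|h\|^2\le s\|h\|+s^2/4$, whence $\|h\|\le2s$. The subgradient inequality at $y$ gives

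$$F(x^{k+1})\le F(y)+\langle w,h\rangle+\frac{s\|h\|-\|h\|^2+s^2/4}t+\frac{L_f}2\|h\|^2,$$

which proves the claim. ∎

**Lemma 5.2** *Under Assumptions 1 and 3, let $\bar x$ be stationary but not a local minimizer. There is $\kappa>0$ such that, for every small $r>0$, some $y$ and $w\in\partial F(y)$ satisfy*

$$\|y-\bar x\|\le r,\qquad \|w\|\le L_fr,\qquad F(y)\le F(\bar x)-\kappa r^2.$$

*Proof* We use an argument of Ekeland type. Let $B\subset U$ be the closed ball of radius $r$ about $\bar x$. Put $\varphi=[F(\bar x)-F]_+^{1/2}$ and $\alpha=1/(3\sqrt\mu)$. Choose $y_0$ within $r/2$ of $\bar x$ with $\varphi(y_0)>0$. Let $y_1$ minimize the lower semicontinuous function $\alpha\|\cdot-y_0\|-\varphi$ on $B$. Then $\varphi(y_1)>\alpha\|y_1-y_0\|$, and $\varphi\le\varphi(y_1)+\alpha\|\cdot-y_1\|$ on $B$.

If $y_1$ were interior, it would locally minimize

$$F+2\alpha\varphi(y_1)\|\cdot-y_1\|+\alpha^2\|\cdot-y_1\|^2.$$

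Then $\partial F(y_1)$ would contain a vector of norm at most $2\alpha\varphi(y_1)$. This contradicts Assumption 3, since $4\mu\alpha^2<1$. Hence $y_1$ lies on the boundary, and $\varphi(y_1)>\alpha r/2$.

Let $y$ minimize $F$ on $B$, and take $\kappa=\alpha^2/4$. Optimality gives $w=-\lambda(y-\bar x)\in\partial F(y)$ for some $\lambda\ge0$. Applying (2) at $y$ and at $\bar x$ gives $\lambda\le L_f$. ∎

**Theorem 5.1** *Let Assumptions 1, 2 and 3 hold, and let $x^0\in\operatorname{dom}g$ be arbitrary. Almost surely, the sequence generated by Algorithm 3.4 either is unbounded or converges R-linearly to a local minimizer of $F$. If $F$ has bounded sublevel sets, the second alternative holds almost surely.*

*Proof* Put

$$F_j=F(x^{k_j}),\qquad E_j=\sum_{k_j\le k<k_{j+1}}\|d^k\|^2,\qquad Z_j=1+\|\zeta^j\|^2,\qquad W_j=\sum_{i\ge j-1}2^{j-i}Z_i.$$

By the strong law of large numbers, $\sum_{i\le j}Z_i=O(j)$ almost surely, and hence $\sum_{1\le i\le j}W_i=O(j)$. Since $\mathbb EW_j=4(1+n)$, Fatou's lemma gives $\liminf_jW_j<\infty$ almost surely. The letter $C$ denotes constants that may depend on the sample path.

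*Part 1: Descent.* Every step of stage $j$ except the last is longer than $s_j$. By Lemma 5.1(i) and the lower bound on $F$, every stage is finite. For large $j$, the same lemma gives

$$F_j-F_{j+1}\ge\frac{E_j}{8t_{\max}}-\frac{2Z_js_j^2}{t_{\min}}. \tag{19}$$

Thus $F_j$ converges to some $F_\infty$. Lemma 5.1(i) also gives $\sup_kF(x^k)<\infty$, so bounded sublevel sets imply bounded iterates.

Apply Lemma 5.1(ii) to the last iteration of stage $j$, with

$$y^j=\operatorname{prox}_{tg}(z),\qquad w^j=\nabla f(y^j)-\nabla f(x^k)+\frac{x^k-y^j+v^k}t.$$

Here $z'=z$. Since $\|d^k\|\le s_j$, this and (2) give

$$\|x^{k_{j+1}}-y^j\|\le2s_j,\qquad \|w^j\|^2\le CZ_js_j^2,\qquad |F_{j+1}-F(y^j)|\le CZ_js_j^2. \tag{20}$$

*Part 2: Linear convergence.* Suppose that the run is bounded. By (20), (2) and the closed graph of $\partial g$, all cluster points of $\{y^j\}$ are stationary and have value $F_\infty$. They form a compact set. Assumption 3 and (20) therefore give $F_{j+1}-F_\infty\le CZ_js_j^2$ for large $j$. Summing (19) yields

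$$E_j\le C\sum_{i\ge j-1}Z_is_i^2.$$

Stage $j$ has at most $1+E_j/s_j^2\le CW_j$ iterations, and its length is at most $s_j+E_j/s_j$. Summing over the stages, we obtain

$$k_j=O(j),\qquad \sum_{k\ge k_j}\|d^k\|\le C\sum_{i\ge j-1}Z_is_i=CW_js_j. \tag{21}$$

Hence $x^k$ converges R-linearly to a stationary point $\bar x$ with $F(\bar x)=F_\infty$. Moreover,

$$\liminf_j\|x^{k_j}-\bar x\|/s_j<\infty. \tag{22}$$

*Part 3: The limit is a local minimizer.* By Assumption 3, $F$ is locally constant on the stationary set, so it has countably many stationary values. Fix one of them, $c$, and an integer $J$. Let $\mathcal E$ be the event that (18) holds from stage $J$ on and that $F_j\to c$. It suffices to prove the claim on each such event.

Let $\mathcal F_j$ be the history before $\zeta^j$ is drawn. By Lévy's zero–one law,

$$\mathbb P(\mathcal E\mid\mathcal F_j)\to1\quad\text{almost surely on }\mathcal E. \tag{23}$$

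Put $C_2=C_1+2(1+n)/t_{\min}+1$. For an integer $D$, call stage $j$ *$D$-exposed* if some $y$ and $w\in\partial F(y)$ satisfy

$$\|y-x^{k_j}\|+\|w\|\le Ds_j,\qquad F(y)+2s_j\|w\|\le c-C_2s_j^2.$$

This is a closed condition on $x^{k_j}$, so it is determined by $\mathcal F_j$.

Condition on $\mathcal F_j$ at a $D$-exposed stage $j\ge J$. The hypothesis of Lemma 5.1(ii) holds at iteration $k_j$ whenever $\zeta^j$ lies in a certain unit ball. The center of this ball has norm at most $(1+t_{\max}(1+L_f))D$. The ball therefore has Gaussian measure at least some $p_D>0$, independent of $j$. If $\zeta^j$ lies in it, then

$$F(x^{k_j+1})\le c-(C_2-C_1)s_j^2.$$

Independently, Markov's inequality gives $\sum_{i>j}Z_is_i^2\le\frac23(1+n)s_j^2$ with probability at least $1/2$. If this occurs and (18) holds from stage $J$ on, Lemma 5.1(i) bounds the total later increase of $F$ by

$$\frac1{t_{\min}}\Big(\frac{s_j^2}4+2\sum_{i>j}Z_is_i^2\Big)\le\frac{2(1+n)}{t_{\min}}s_j^2.$$

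The two events together then force $F_\infty\le c-s_j^2$, so they are incompatible with $\mathcal E$. Thus $\mathbb P(\mathcal E\mid\mathcal F_j)\le1-p_D/2$. By (23), almost surely on $\mathcal E$, only finitely many stages are $D$-exposed, for every $D$.

Finally, suppose that a bounded run in $\mathcal E$ has a limit that is not a local minimizer. Take $\kappa$ from Lemma 5.2, and choose $N>0$ with $\kappa N^2\ge2L_fN+C_2$. Applying that lemma with $r=Ns_j$ and using (22) produces infinitely many $D$-exposed stages for some $D$. This has probability zero. ∎

**Corollary 5.1** *Let Assumptions 1 and 2 hold, and let $\operatorname{dom}g$ be bounded. Algorithm 3.4 almost surely converges R-linearly to a local minimizer in each of the following cases:*

*(i) $f$ is quadratic and $g$ is piecewise linear-quadratic;*

*(ii) $F=F_0-\langle v,\cdot\rangle$, where $F_0$ is semialgebraic and $v$ lies outside a null set depending on $F_0$.*

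*Proof* We verify Assumption 3. Let $S$ be the stationary set.

In case (i), the graph of $\partial F$ is a finite union of polyhedra, so $(\partial F)^{-1}$ is upper Lipschitz at $0$ by [19]. In case (ii), for almost every $v$, the map $(\partial F_0)^{-1}$ is near $v$ a finite union of smooth single-valued maps [7]. In both cases $S$ is a finite union of closed convex sets. Also $\operatorname{dist}(y,S)\le C\|w\|$ for $y$ near $S$ and $w\in\partial F(y)$.

By (2), for $y'\in S$ and $w\in\partial F(y)$,

$$|F(y)-F(y')|\le\|w\|\|y-y'\|+\tfrac{L_f}2\|y-y'\|^2.$$

Taking $w=0$ shows that $F$ is constant on each convex piece of $S$, and hence locally constant on $S$. Taking $y'$ nearest to $y$ then gives Assumption 3. ∎

## 6 Conclusions

Restarted backtracking on a secant test, responsive secant stepsizes and the relative error test of NIPG can each stabilize a nondegenerate saddle of a composite problem. Random initialization and generic data do not exclude this, and neither does any fixed positive tolerance in NIPG. Under Assumptions 1–3, one Gaussian residual per stage makes bounded runs converge almost surely to local minimizers, at a linear rate.

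The results have limits. The open sets in Section 4 may be small, and we make no claim about how often they occur in practice. Theorem 4.3 needs small $\gamma_k$, so it does not cover the growth sequence used in the experiments of [8]. Theorem 5.1 is asymptotic and gives no efficient bound on the time needed to leave a saddle. Finally, all three traps use curvature of $g$, so they do not settle the corresponding questions for $g=0$.
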